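# INSTANCE OPTIMALITY OF ADAPTIVE REGULARIZATION AND DISCRETIZATION FOR POISSON CONTROL PROBLEMS WITHOUT A BANG-BANG ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained control of the Poisson equation without control costs, on convex polytopes in two and three dimensions. The target is an $H^2$-function with bounded Laplacian, and the other data are bounded. Nothing is assumed about the solution, so singular arcs and chattering are allowed. We analyze an algorithm that selects the Tikhonov parameter by a discrepancy rule and refines by bulk marking. It uses Lagrange elements of degree at least two on a fixed subdivision of the adaptive mesh. If the subdivision is fine enough and the discrepancy factor is small enough, independently of the data, then the algorithm converges linearly and is instance optimal with respect to the patchwise best approximation error plus data terms. For smooth data in two dimensions and degree at least six, it attains every rate below $5/2$ in the number of unknowns whenever the switching set has box dimension at most one.

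**Key words.** optimal control, bang-bang control, singular arcs, parameter choice rule, adaptive finite elements, instance optimality

**AMS subject classifications.** 49M25, 49N60, 65N30, 65N50

## 1. Introduction

This article is concerned with the minimization of

$$\tfrac12\|y-z\|_{L^2(\Omega)}^2\quad\text{subject to}\quad -\Delta y=u+f\ \text{in }\Omega,\quad y=0\ \text{on }\Gamma=\partial\Omega,\quad u_a\le u\le u_b. \tag{1.1}$$

We write $U_{ad}$ for the set of admissible controls and $S$ for the solution operator of the Poisson equation. The optimal control, state, and adjoint state are $\bar u$, $\bar y$, and $\bar p=S(\bar y-z)$. Given a finite element approximation $S_h$ of $S$, the regularized variational discretization [20] of (1.1) is

$$\min_{u\in U_{ad}}\ \tfrac12\|S_h(u+f)-z\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(\Omega)}. \tag{1.2}$$

Wachsmuth [25] raised two questions about solving (1.1) through a sequence of problems (1.2):

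1. Which value of $\alpha$ should be used on a given mesh?
2. Which mesh should be used next, if the whole process is to be optimal?

He answered the first by a discrepancy rule, under the condition

$$\operatorname{meas}\{|\bar p|\le\epsilon\}\le C\epsilon^\kappa\qquad\text{for all }\epsilon>0. \tag{1.3}$$

For the second, he proposed an adaptive loop and tested it numerically. Condition (1.3) concerns the unknown solution. It excludes singular arcs, that is, sets of positive measure on which $\bar p=0$. These occur naturally: the one-dimensional version of (1.1) is of Fuller type, where a singular arc can be reached through infinitely many switches [29].

Let us describe the related work. A priori estimates under (1.3), or under its combination with a source condition, are given in [8, 24, 26, 27]. A posteriori estimates under (1.3) or related growth conditions are due to Wachsmuth [26], Fuica [16], and Fuica, Jork [17]. These papers do not prove convergence of the adaptive loop. For fixed $\alpha>0$, adaptivity in $L^2$ is analyzed in [19], and the dependence of a posteriori bounds on $\alpha$ is studied in [18].

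For the Poisson equation, optimal rates in $L^2$ on sufficiently mildly graded meshes are due to Demlow, Stevenson [9]. In the energy norm, instance optimality of a maximum strategy is proved in [10], and optimal rates for all bulk parameters below one in [11]. A lowest-order method for an obstacle problem is treated in [5]. We know of no published optimality result for (1.1).

We answer both questions without any assumption on the solution. We keep the discrepancy rule of [25] and combine it with a different estimator and with Dörfler marking [12]. Under Assumption 1.1, the main result, Theorem 2.4, states the following: the error decreases linearly, and it is bounded by a multiple of the total approximation error of every bisection mesh that is smaller by a fixed factor. The constants do not depend on the data. Section 3 relates this to the usual elementwise approximation classes and derives explicit rates in two dimensions.

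The main new tool is Proposition 1.4. Wherever state, adjoint state, and data are well resolved by polynomials, either $\bar u$ is close to one of the bounds in $L^1$, or $\bar p$ vanishes identically. This replaces (1.3) and removes the square root that is otherwise lost in the error analysis.

The results have the following restrictions. The polynomial degree is at least two. Each element of the adaptive mesh is subdivided by a fixed, sufficiently large factor $m$, which plays the role of the grading condition in [9]. The discrepancy factor must be sufficiently small. Neither threshold is computed explicitly. Optimality refers to the number of elements and not to the cost of solving (1.2).

### 1.1. Notation

The norm of $L^2(\omega)$ is $\|\cdot\|_\omega$, and we omit $\omega=\Omega$. The Slobodeckij seminorm of $H^\beta(\omega)$ is $|\cdot|_{\beta,\omega}$. Suprema and infima of functions are essential ones, and $t^\pm=\max(\pm t,0)$. We fix a degree $k\ge2$ and set

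$$E(v,\omega):=\min_{\pi\in P_k}\|v-\pi\|_\omega,\qquad B_r(x):=\{\xi\in\Omega:|\xi-x|<r\}\quad(x\in\bar\Omega).$$

We write $A\lesssim B$ for $A\le cB$, and $A\approx B$ for $A\lesssim B\lesssim A$. In Sections 1 and 2, the constant $c$ depends only on $\Omega$, $k$, and the initial mesh.

Suppose that $\pi\in P_k$ satisfies $|\int\pi\varphi|\lesssim\epsilon\|\varphi\|_{C^2}$ for all test functions on a ball of radius $\approx1$. Taking for $\varphi$ the product of $\pi$ and a bump function shows that every norm of $\pi$ on a concentric ball of radius $\lesssim1$ is $\lesssim\epsilon$. We refer to this argument as *testing*.

### 1.2. Assumptions and preliminary results

The following is assumed throughout.

**ASSUMPTION 1.1.** *The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope. We have $z\in H^2(\Omega)$ and $\Delta z,f,u_a,u_b\in L^\infty(\Omega)$, with $u_a<u_b$ a.e.*

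By convexity there is $\beta\in(0,1/4]$ such that

$$\|S\varphi\|_{H^2(\Omega)}\lesssim\|\varphi\|,\qquad\|S\varphi\|_{H^{2+\beta}(\Omega)}\lesssim\|\varphi\|_{H^\beta(\Omega)}; \tag{1.4}$$

see [7].

Let $\mathcal T_0$ be a conforming simplicial mesh that satisfies the matching condition of [23]. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection, and $\mathcal F$ the set of all simplices that bisection can produce, including those of $\mathcal T_0$. We put $h_T=\operatorname{diam}T$. The patch $\omega_T$ of $T\in\mathcal T$ is the interior of the union of the elements that meet $T$. We use the following standard facts [2, 4, 23].

* The meshes in $\mathbb T$ are uniformly shape regular. Simplices, and hence patches, belong to finitely many similarity classes. The simplices of generation $i$ partition $\Omega$ and have diameter $\approx2^{-i/n}$.
* If $\mathcal T_{j+1}$ is the coarsest conforming refinement of $\mathcal T_j$ in which the elements of $\mathcal M_j\subset\mathcal T_j$ are bisected, then
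$$\#\mathcal T_\ell-\#\mathcal T_0\lesssim\sum_{j<\ell}\#\mathcal M_j. \tag{1.5}$$
* Any $\mathcal T,\mathcal T'\in\mathbb T$ have a common refinement in $\mathbb T$ with at most $\#\mathcal T+\#\mathcal T'$ elements.

For $K\in\mathcal F$ with barycenter $x_K$, let $B(K):=B_{ch_K}(x_K)$. Here $c$ is so large that $B(K)$ contains the patch of $K$ in every mesh to which $K$ belongs.

Given $\mathcal T\in\mathbb T$ and $m\in\mathbb N$, let $\mathcal T_h$ be the edgewise subdivision [14] of each $T\in\mathcal T$ into $m^n$ simplices of diameter $\approx h_T/m$, based on a global ordering of the vertices. It is conforming, and shape regular uniformly in $m$. Let $V_h\subset H_0^1(\Omega)$ be the Lagrange space of degree $k$ on $\mathcal T_h$. We denote the nodal interpolation by $i_h$ and the Ritz projection by $R_h$, and set $S_h:=R_hS$. Note that $\dim V_h\lesssim m^n\#\mathcal T$.

### 1.3. Necessary optimality conditions

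For $u\in U_{ad}$, the discrepancy of [25, 27] is

$$I(u,q):=\max_{v\in U_{ad}}(q,u-v)=\int_\Omega(u-u_a)q^++(u_b-u)q^-.$$

It is subadditive in $q$. The optimality condition of (1.1) reads $I(\bar u,\bar p)=0$. Thus $\bar u=u_a$ where $\bar p>0$, and $\bar u=u_b$ where $\bar p<0$. Define

$$u_s:=-\Delta z-f,\qquad g_a:=u_s-u_a,\qquad g_b:=u_b-u_s.$$

Then $\bar p\in H^4_{loc}(\Omega)$ and

$$\Delta^2\bar p=\bar u-u_s,\qquad\bar p\,\Delta^2\bar p=-g_a\bar p^+-g_b\bar p^-. \tag{1.6}$$

In particular, $\bar u=u_s$ a.e. on $\{\bar p=0\}$.

The resolution of the data on an open set $\omega\subset\Omega$ is measured by

$$O(\omega)^2:=\min_{\zeta\in P_k}\|D^2(z-\zeta)\|_\omega^2+\sum_{g\in\{g_a,g_b\}}\Big(E(g,\omega)^2+|\omega|\,\gamma(g,\omega)^2\Big)+\chi(\omega)\big\||u_a+f|+|u_b+f|\big\|_\omega^2 .$$

Here

$$\gamma(g,\omega):=\big(\sup\nolimits_\omega g^+-2\inf\nolimits_\omega g^+\big)^+$$

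detects the places where $u_s$ reaches a bound. We set $\chi(\omega)=1$ if $\bar\omega\cap\Gamma\ne\emptyset$, and $\chi(\omega)=0$ otherwise. The last term thus treats $\Gamma$ like a switching surface.

The *total approximation error* is defined by

$$\sigma(\omega,r)^2:=E(\bar y,\omega)^2+r^{-4}E(\bar p,\omega)^2+r^4O(\omega)^2,$$

$$\sigma_{\mathcal T}(T):=\sigma(\omega_T,h_T),\qquad\sigma(\mathcal T)^2:=\sum_{T\in\mathcal T}\sigma_{\mathcal T}(T)^2 .$$

We abbreviate $\sigma(x,r):=\sigma(B_r(x),r)$ and $\hat\sigma(K):=\sigma(B(K),h_K)$. Two properties follow directly from the definitions:

* If $\omega\subset\omega'$ and $r\approx r'$, then $\sigma(\omega,r)\lesssim\sigma(\omega',r')$. Also $\sigma_{\mathcal T}(K)\le\hat\sigma(K)$.
* If sets $\omega_i\subset\omega$ overlap at most $\Lambda$ times, then $\sum_iO(\omega_i)^2\le\Lambda\,O(\omega)^2$.

### 1.4. Local regularity estimates

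We often dilate about a point $x$ so that a radius $r$ becomes $1$, and then write $B_t$ for the image of $B_{tr}(x)$. In doing so, we divide $\bar y$ and $z$ by $r^2$ and $\bar p$ by $r^4$. This preserves the optimality system and divides $\sigma$ by $r^{2+n/2}$.

**LEMMA 1.2.** *There is $r_0\in(0,1]$ such that the following holds for $x\in\bar\Omega$ and $r\le r_0$, after dilation to $r=1$. Let $v\in H^2\cap H_0^1$, $\rho\in P_k$, and $\epsilon:=E(v,B_3)+\|\Delta v-\rho\|_{B_3}$. Then there is $\pi\in P_k$ that vanishes on all facets of $\Omega$ meeting $\bar B_2$ and satisfies*

$$\|v-\pi\|_{H^2(B_1)}+\|\Delta\pi-\rho\|_{B_1}\lesssim\epsilon,\qquad|D^2(v-\pi)|_{\beta,B_1}\lesssim\epsilon+|\Delta v-\rho|_{\beta,B_3}.$$

*Proof.* Let $\pi_0$ realize $E(v,B_3)$, and put $w_0=v-\pi_0$. By testing, $\Delta\pi_0-\rho$ is $\lesssim\epsilon$. Hence $\|w_0\|_{B_3}+\|\Delta w_0\|_{B_3}\lesssim\epsilon$.

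Let $F$ be a facet meeting $\bar B_2$. Shrink a fixed half-ball in $\Omega$ with flat side in $F$ towards a point of $F\cap\bar B_2$. By convexity, this gives such a half-ball of radius $\approx1$ inside $B_3$. If $\psi$ vanishes on its flat side and near its curved side, then

$$\int(w_0\Delta\psi-\psi\Delta w_0)=-\int_F\pi_0\,\partial_n\psi .$$

We can prescribe $\partial_n\psi$ as any test function on the flat side. So, by testing, the restriction of $\pi_0$ to the plane of $F$ is $\lesssim\epsilon$.

For small $r_0$, the facets meeting $\bar B_2$ have a common point. By Hoffman's error bound for polyhedra [21], there is one at distance $\lesssim1$ from $x$. With this point as origin, their planes form one of finitely many configurations. For each configuration, the restriction of $P_k$ to the planes has a bounded right inverse on its range. Hence there is $\pi_1\in P_k$ of norm $\lesssim\epsilon$ that equals $\pi_0$ on these planes.

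Put $\pi=\pi_0-\pi_1$ and $w=v-\pi$. Then $w=0$ on $\Gamma\cap\bar B_2$, and Caccioppoli's inequality gives $\|w\|_{H^1(B_{7/4})}\lesssim\epsilon$. After dilation, (1.4) yields for cut-off functions $\varphi$ supported in the ball of radius $2$

$$\|D^2(\varphi w)\|\lesssim\|\Delta(\varphi w)\|,\qquad|D^2(\varphi w)|_\beta\lesssim|\Delta(\varphi w)|_\beta+r^\beta\|\Delta(\varphi w)\|.$$

The first inequality bounds $w$ in $H^2(B_{3/2})$. The second, with a smaller cut-off, proves the last claim. ∎

The next lemma is an instance of the energy method for free boundaries; see [1].

**LEMMA 1.3.** *Let $B_t$ denote full concentric balls in $\mathbb R^n$. There is $M_0\ge1$ with the following property. If $v\in H^4_{loc}(B_3)$ satisfies $\|v\|_{H^2(B_3)}\le1$ and $v\Delta^2v\le-M_0|v|$ a.e., then $v=0$ on $B_1$.*

*Proof.* Put $Y(t)=\int_{B_t}(|D^2v|^2+M_0|v|)$. For $1\le t<R\le3$, multiply the differential inequality by a cut-off function between $B_t$ and $B_R$ and integrate by parts. This gives

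$$Y(t)\lesssim(R-t)^{-2}\|v\|_{H^2(B_R)}\|v\|_{H^1(B_R)}.$$

In particular, $Y(2)\le c_0$ with $c_0$ independent of $M_0$.

Let $R\le2$. Then $\|v\|_{L^1(B_R)}\le Y(R)/M_0\lesssim Y(R)^{1/2}$, and so $\|v\|_{H^2(B_R)}\lesssim Y(R)^{1/2}$. Since $H^2\subset L^\infty$, we have on $B_R$

$$\|v\|_{H^1}\lesssim\|v\|_{H^2}^{1/2}\|v\|_{L^2}^{1/2}\lesssim\|v\|_{H^2}^{3/4}\|v\|_{L^1}^{1/4}.$$

Thus $Y_j:=Y(1+2^{-j})$ satisfies $Y_{j+1}\le c\,4^jM_0^{-1/4}Y_j^{9/8}$. For large $M_0$, induction gives $Y_j\le c_04^{-8j}$. Hence $Y(1)=0$. ∎

**PROPOSITION 1.4.** *Let $3r\le r_0$, and suppose that the closure of $B_{9r}(x)$ does not meet $\Gamma$. Put $\epsilon:=\sigma(x,9r)$. Then at least one of the following holds:*

(a) $\|\bar u-u_a\|_{L^1(B_r(x))}\lesssim r^{n/2-2}\epsilon$;

(b) $\|u_b-\bar u\|_{L^1(B_r(x))}\lesssim r^{n/2-2}\epsilon$;

(s) *$\bar p=0$ and $\bar u=u_s$ on $B_r(x)$.*

*Proof.* Dilate to $r=1$. The argument works for any positive upper bound $\epsilon$ of $\sigma(x,9r)$, so we may assume $\epsilon>0$. Since $\Delta\bar p=z-\bar y$, Lemma 1.2 at radius $3$ gives $\pi\in P_k$ with

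$$\|\bar p-\pi\|_{H^2(B_3)}+\|\bar p-\pi\|_{L^\infty(B_3)}\le c_1\epsilon .$$

Fix $0\le\varphi\in C_c^\infty(B_3)$ with $\varphi=1$ on $B_1$.

*Case 1: $\sup_{B_1}|\pi|>2c_1\epsilon$.* By equivalence of norms on $P_k$, we have $|\pi|>c_1\epsilon$ on a ball $B'\subset B_2$ of radius $\approx1$. Hence $\bar p$ has a strict sign on $B'$. Suppose that it is positive, so that $\Delta^2\bar p=-g_a$ on $B'$. Let $\rho$ realize $E(g_a,B_9)$. On $B'$ we have

$$\Delta^2\pi+\rho=\Delta^2(\pi-\bar p)+(\rho-g_a).$$

By testing, the polynomial $\Delta^2\pi+\rho$ is $\lesssim\epsilon$ on all of $B_3$. Therefore, by (1.6),

$$\int(\bar u-u_a)\varphi=\int\Delta(\bar p-\pi)\Delta\varphi+\int(\Delta^2\pi+\rho)\varphi+\int(g_a-\rho)\varphi\lesssim\epsilon .$$

As $\bar u\ge u_a$, this is (a). A negative sign gives (b) in the same way.

*Case 2: $\sup_{B_1}|\pi|\le2c_1\epsilon$.* Now $\|\bar p\|_{H^2(B_3)}\le c_2\epsilon$, and (1.6) gives

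$$\int(\bar u-u_a)\varphi\lesssim\epsilon+\sup_{B_3}g_a^+,\qquad\int(u_b-\bar u)\varphi\lesssim\epsilon+\sup_{B_3}g_b^+ .$$

Moreover, $\gamma(g,B_3)\le c_3\epsilon$ for $g\in\{g_a,g_b\}$. If one of the two suprema is at most $(c_3+2c_2M_0)\epsilon$, we obtain (a) or (b). Otherwise, the definition of $\gamma$ shows that $g_a,g_b\ge c_2M_0\epsilon$ on $B_3$. By (1.6), Lemma 1.3 applies to $\bar p/(c_2\epsilon)$ and gives (s). ∎

As a consequence, the total approximation error controls stronger norms on smaller balls.

**PROPOSITION 1.5.** *Let $x\in\bar\Omega$, $36r\le r_0$, $B=B_r(x)$, and $\epsilon:=\sigma(x,36r)$. With this $\epsilon$, one of* (a), (b), (s) *holds. If $x\in\Gamma$, then both* (a) *and* (b) *hold. Moreover, there are $\rho,\pi\in P_k$, with $\rho=0$ on $\Gamma\cap\bar B$, such that*

$$\|\bar y-\rho\|_B+r^\beta|\bar y-\rho|_{\beta,B}+r^{2-n/2}\|\Delta(\bar y-\rho)\|_{L^1(B)}\lesssim\epsilon, \tag{1.7}$$

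$$\|D^2(\bar p-\pi)\|_B+r^\beta|D^2(\bar p-\pi)|_{\beta,B}\lesssim\epsilon. \tag{1.8}$$

*Proof.* Dilate to $r=1$. We first prove (1.7) on the larger set $B_3$.

Suppose that $\bar B_{36}$ meets $\Gamma$. Both $|\Delta\bar y|$ and $u_b-u_a$ are at most $|u_a+f|+|u_b+f|$, whose $L^2(B_{36})$-norm is $\lesssim\epsilon$. Hence (a) and (b) hold. Lemma 1.2, applied at radius $3$ to $\bar y$ and the zero polynomial, gives (1.7) on $B_3$.

Otherwise, Proposition 1.4 applies at radius $4$. It gives the asserted alternative, and $\|\bar u-u_*\|_{L^1(B_4)}\lesssim\epsilon$ for some $u_*\in\{u_a,u_b,u_s\}$. We have

$$-\Delta\bar y=(\bar u-u_*)+(u_*-u_s)-\Delta z,\qquad u_*-u_s\in\{-g_a,g_b,0\}.$$

So $\Delta\bar y$ has $L^1(B_4)$-distance $\lesssim\epsilon$ from $P_k$. Let $\rho$ realize $E(\bar y,B_4)$, and put $w=\bar y-\rho$. By testing, $\|\Delta w\|_{L^1(B_4)}\lesssim\epsilon$. For a cut-off function $\varphi$ between $B_3$ and $B_4$,

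$$\Delta(\varphi w)=\varphi\Delta w+2\operatorname{div}(w\nabla\varphi)-w\Delta\varphi .$$

This is $\lesssim\epsilon$ in $H^{-7/4}(\mathbb R^n)$, because $L^1\subset H^{-7/4}$ for $n\le3$. Hence $\|\varphi w\|_{H^{1/4}}\lesssim\epsilon$, which proves (1.7) on $B_3$.

In both cases, choose $\zeta\in P_k$ with $\|z-\zeta\|_{H^2(B_3)}\lesssim\epsilon$. Then $\Delta\bar p-(\zeta-\rho)$ is $\lesssim\epsilon$ in $H^\beta(B_3)$, and Lemma 1.2 gives (1.8). ∎

**COROLLARY 1.6.** *There are $t_0>0$ and $i_0\in\mathbb N$ such that the following holds for all $\mathcal T\in\mathbb T$.*

(i) *If $x_j\in T\in\mathcal T$, $t\le t_0h_T$, and the sets $B_t(x_j)$ overlap at most $\Lambda$ times, then*
$$\sum_j\sigma(x_j,t)^2\lesssim\Lambda\,(t/h_T)^{2\beta}\sigma_{\mathcal T}(T)^2 .$$

(ii) *The sum of $\hat\sigma(K)^2$ over all $K\in\mathcal F$ that lie at least $i_0$ generations below an element of $\mathcal T$ is $\lesssim\sigma(\mathcal T)^2$.*

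*Proof.* Choose $r\approx h_T$ with $36r\le r_0$ and $B_{36r}(\xi)\subset\omega_T$ for all $\xi\in T$. Cover $T$ by boundedly many balls of radius $r/2$ with centers $\xi\in T$. For $t\le r/2$, each $B_t(x_j)$ lies in one of the sets $B_r(\xi)$. Let $\rho,\pi$ be the polynomials of Proposition 1.5 for that set. Since $k\ge2$, the Poincaré inequalities on the convex set $B_t(x_j)$ give

$$E(\bar y,B_t(x_j))+t^{-2}E(\bar p,B_t(x_j))\lesssim t^\beta\big(|\bar y-\rho|_{\beta,B_t(x_j)}+|D^2(\bar p-\pi)|_{\beta,B_t(x_j)}\big).$$

Square, sum over $j$, and use (1.7) and (1.8). The squared data terms gain the factor $(t/h_T)^4$. This proves (i).

For $i\ge i_0$, apply (i) to the barycenters of the descendants $i$ generations below $T$, with $t=c\,2^{-i/n}h_T$. Summation over $i$ and $T$ gives (ii). ∎

### 1.5. Discretization error estimates

Let $\hat h$ be continuous and piecewise linear on $\mathcal T$, with $\hat h\approx h_T/m$ on $T$. Then $\hat h\approx h_K$ on $K\in\mathcal T_h$, and $|\nabla\hat h|\lesssim1/m$. From now on we assume $m\ge m_0$, where $m_0$ depends only on $\Omega$, $k$, and $\mathcal T_0$. The next lemma rests on a known weighted estimate for the Ritz projection, cf. [9], whose proof we include.

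**LEMMA 1.7.** (i) *Let $w\in H_0^1(\Omega)$ satisfy $(\nabla w,\nabla v)=\sum_{K\in\mathcal T_h}\int_Kv\,d\nu_K$ for all $v\in H^1_0(\Omega)\cap C(\bar\Omega)$, where $\nu_K$ is a measure on $K$ of total variation $|\nu_K|$. Then*
$$\|R_hw\|^2\lesssim\|w\|^2+\sum_Kh_K^{4-n}|\nu_K|^2 .$$

(ii) *For $g\in L^2(\Omega)$ and $v_h=S_hg$,*
$$\|v_h\|_{L^\infty(\Omega)}^2+\sum_{K\in\mathcal T_h}\|D^2v_h\|_K^2+\sum_{T\in\mathcal T}h_T^{-4}E(v_h,\omega_T)^2\lesssim\|g\|^2 .$$

*Proof.* Let $w\in H_0^1(\Omega)$, $w_h=R_hw$, and $\psi_h=i_h(\hat h^2w_h)$. Since $D^{k+1}w_h=0$ elementwise, interpolation and inverse estimates give

$$\|\hat h^{-1}\nabla(\hat h^2w_h-\psi_h)\|\lesssim m^{-1}\|w_h\|.$$

The identity

$$\|\hat h\nabla w_h\|^2=(\nabla w,\nabla\psi_h)+(\nabla w_h,\nabla(\hat h^2w_h-\psi_h))-2(\hat h\nabla w_h,w_h\nabla\hat h)$$

then shows $\|\hat h\nabla w_h\|\lesssim\|\hat h\nabla w\|+m^{-1}\|w_h\|$. By duality, $\|w-w_h\|\lesssim\|\hat h\nabla(w-w_h)\|$. For large $m$ we conclude that $\|R_hw\|\lesssim\|w\|+\|\hat h\nabla w\|$.

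If $w=S\varphi$, then the test function $\hat h^2w$ gives $\|\hat h\nabla w\|\lesssim\|w\|+\|\hat h^2\varphi\|$. Hence

$$\|S_h\varphi\|\lesssim\|S\varphi\|+\|\hat h^2\varphi\|. \tag{1.9}$$

For (i), let $\varphi|_K\in P_k$ have the same moments against $P_k$ as $\nu_K$. Then $R_hw=S_h\varphi$ and $\|\varphi\|_K\lesssim h_K^{-n/2}|\nu_K|$. For $\psi=Sg$ we have

$$(w-S\varphi,g)=\sum_K\int_K(\psi-i_h\psi)\,(d\nu_K-\varphi\,dx)\lesssim\sum_Kh_K^{2-n/2}|\nu_K|\,\|D^2\psi\|_K .$$

By (1.4), this bounds $\|w-S\varphi\|$, and (1.9) gives (i).

For (ii), we use $(v_h,\varphi)=(g,S_h\varphi)$ and (1.9). First let $\varphi$ be the polynomial on an element $K$ that represents evaluation at a point of $K$, extended by zero. Then $\|S\varphi\|\lesssim\|\varphi\|_{L^1}\lesssim1$ and $\|\hat h^2\varphi\|\lesssim1$. This gives the maximum norm bound.

Next, let $\omega_i$ run through either the elements of $\mathcal T_h$ or the patches of $\mathcal T$, with diameters $r_i$. Let $v_i$ be the error of the best affine $L^2(\omega_i)$-approximation of $v_h$, extended by zero. Put $\varphi=\sum r_i^{-4}v_i$ and

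$$X^2:=\sum r_i^{-4}\|v_i\|^2=(v_h,\varphi).$$

Then $\|\hat h^2\varphi\|\lesssim X$. Each $v_i$ is orthogonal to affine functions, so the Bramble–Hilbert lemma and (1.4) give $\|S\varphi\|\lesssim X$. Thus $X\lesssim\|g\|$. An inverse estimate on the elements completes the proof. ∎

For each vertex $x$ of $\mathcal T_h$, choose $r_x\approx\hat h(x)$ such that $\bar B_{r_x}(x)$ contains every element that meets an element containing $x$. Put $\sigma_x:=\sigma(x,36r_x)$. Corollary 1.6(i) with $t=ch_T/m$ gives

$$\sigma_h:=\Big(\sum_x\sigma_x^2\Big)^{1/2}\lesssim m^{-\beta}\sigma(\mathcal T). \tag{1.10}$$

By (1.8), we have for each vertex $x$ of $K\in\mathcal T_h$

$$\sum_{j=0}^2h_K^{j-2}\|D^j(\bar p-i_h\bar p)\|_K+h_K^{n/2-2}\|\bar p-i_h\bar p\|_{L^\infty(K)}\lesssim\sigma_x. \tag{1.11}$$

The direct bound for $I(\bar u,i_h\bar p)$ is only linear in the interpolation error. We obtain a quadratic bound by one-sided approximation, an idea that goes back to [22]. Proposition 1.5 determines the side.

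**LEMMA 1.8.** *We have $\|\bar y-R_h\bar y\|\lesssim\sigma_h$, and there is $q\in V_h$ with*
$$\|\hat h^{-1}\nabla(q-\bar p)\|^2+I(\bar u,q)\lesssim\sigma_h^2 .$$

*Proof.* Define $v_h\in V_h$ at each interior Lagrange node as the value of the $L^2$-projection of $\bar y$ onto $P_k$ on one adjacent element. Let $x$ be a vertex of $K$, and let $\rho$ be the polynomial from (1.7) for $B_{r_x}(x)$. Since $\rho$ vanishes at the boundary nodes of $K$, we have $\|v_h-\rho\|_K\lesssim\sigma_x$. Hence $\|\bar y-v_h\|\lesssim\sigma_h$.

The measure $\Delta(\bar y-v_h)$ consists of $\Delta(\bar y-\rho)-\Delta(v_h-\rho)$ on the elements containing $x$, and of the jumps of $\partial_n(v_h-\rho)$ on the interior faces containing $x$. By (1.7) and inverse estimates, each of these has mass $\lesssim r_x^{n/2-2}\sigma_x$. Lemma 1.7(i) gives $\|R_h(\bar y-v_h)\|\lesssim\sigma_h$, which proves the first claim.

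Assign to each interior vertex $x$ one of the alternatives (a), (b), (s) that holds on $B_{r_x}(x)$. Put $s_x=1$, $-1$, or $0$ accordingly. For $x\in\Gamma$ put $s_x=0$, and recall that (a) and (b) both hold there. With the piecewise linear hat functions $\lambda_x$, define

$$q:=i_h\bar p+\sum_xs_x\delta_x\lambda_x,\qquad\delta_x:=\max_{K\ni x}\|\bar p-i_h\bar p\|_{L^\infty(K)},\qquad w:=q-\bar p .$$

By (1.11), $\|\hat h^{-1}\nabla w\|\lesssim\sigma_h$ and $\|w\|_{L^\infty(K)}\lesssim h_K^{2-n/2}\max_{x\in K}\sigma_x$. Since $I(\bar u,\bar p)=0$,

$$I(\bar u,q)\le\int_\Omega(\bar u-u_a)w^++(u_b-\bar u)w^- .$$

Consider the first term on an element $K$. There are three cases.

* Some vertex of $K$ lies on $\Gamma$ or has $s_x=1$. Then (a) gives $\int_K(\bar u-u_a)w^+\lesssim\max_{x\in K}\sigma_x^2$.
* No vertex is of this kind, and some vertex has type (s). Then $\bar p=0$ on $K$, so $w=\sum s_x\delta_x\lambda_x\le0$ on $K$.
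* All vertices have $s_x=-1$. Then $w\le0$ on $K$ by the choice of $\delta_x$.

The second term is treated symmetrically. Summation over $K$ finishes the proof. ∎

For $y_h,p_h\in V_h$, we measure the error by

$$\operatorname{err}^2:=\|\bar y-y_h\|^2+\|\bar p-p_h\|^2_{L^\infty(\Omega)}+\sum_{K\in\mathcal T_h}\|D^2(\bar p-p_h)\|_K^2 .$$

The next result is a saturation property; see [13] for the Poisson equation. The first step of its proof adapts Falk's argument [15].

**THEOREM 1.9.** *Let $m\ge m_0$. Let $u_h\in U_{ad}$ be arbitrary, $y_h=S_h(u_h+f)$, and $p_h=S_h(y_h-z)$. Then*

$$\operatorname{err}^2+\sum_{T\in\mathcal T}h_T^{-4}E(\bar p-p_h,\omega_T)^2\lesssim m^{-2\beta}\sigma(\mathcal T)^2+I(u_h,p_h).$$

*Proof.* Put $e=y_h-R_h\bar y=S_h(u_h-\bar u)$. With $q$ from Lemma 1.8 and an inverse estimate,

$$\begin{aligned}(y_h-z,e)&=(p_h,u_h-\bar u)\le I(u_h,p_h),\\(\bar y-z,e)&=(q,u_h-\bar u)+(\nabla(\bar p-q),\nabla e)\ge-I(\bar u,q)-c\,\sigma_h\|e\|.\end{aligned}$$

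Subtract these, and use $\|e\|^2=(y_h-\bar y,e)+(\bar y-R_h\bar y,e)$. Lemma 1.8 yields

$$\|\bar y-y_h\|^2\lesssim\sigma_h^2+I(u_h,p_h).$$

For $v\in V_h$, (1.11) gives

$$(\nabla(p_h-i_h\bar p),\nabla v)=(y_h-\bar y,v)+(\nabla(\bar p-i_h\bar p),\nabla v)\lesssim(\|\bar y-y_h\|+\sigma_h)\|v\|.$$

Thus $p_h-i_h\bar p=S_hg$ with $\|g\|\lesssim\|\bar y-y_h\|+\sigma_h$. The claim follows from Lemma 1.7(ii), (1.11), and (1.10). ∎

## 2. Parameter choice rule and adaptive refinement

Let $u_{\alpha,h}$ solve (1.2), with discrete state $y_{\alpha,h}$ and adjoint state $p_{\alpha,h}$. Put $I_{\alpha,h}:=I(u_{\alpha,h},p_{\alpha,h})$. We define the estimator by inserting the discrete solution into the total approximation error:

$$\eta_\alpha(T)^2:=E(y_{\alpha,h},\omega_T)^2+h_T^{-4}E(p_{\alpha,h},\omega_T)^2+h_T^4O(\omega_T)^2,\qquad T\in\mathcal T.$$

Apart from the data terms, it requires only local least-squares fits. Averaging on coarser patches is used for linear problems in [6]. For a set of elements $\mathcal M$, we write $\eta_\alpha(\mathcal M)^2=\sum_{T\in\mathcal M}\eta_\alpha(T)^2$, and likewise for $\sigma_{\mathcal T}$. We put $\eta_\alpha=\eta_\alpha(\mathcal T)$.

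Given $\alpha_{max}>0$ and $\tau\in(0,1]$, we use the rule [25, (3.3)] with this estimator:

$$\alpha(\mathcal T):=\max\{\alpha=2^{-j}\alpha_{max}:\ j\in\mathbb N_0,\ I_{\alpha,h}\le\tau\eta_\alpha^2\}. \tag{2.1}$$

**LEMMA 2.1.** *Let $\delta\in(0,1/2]$. Let $m$ be sufficiently large and $\tau$ sufficiently small, depending only on $\delta$, $\Omega$, $k$, and $\mathcal T_0$. Then* (2.1) *is well defined, and with $U:=\||u_a|+|u_b|\|$,*

$$\alpha(\mathcal T)\gtrsim\min\{\alpha_{max},\ \tau\sigma(\mathcal T)^2/U^2\}.$$

*For $\alpha=\alpha(\mathcal T)$,*

$$\operatorname{err}+\Big(\sum_{T\in\mathcal T}|\eta_\alpha(T)-\sigma_{\mathcal T}(T)|^2\Big)^{1/2}\le\delta\eta_\alpha. \tag{2.2}$$

*Proof.* For any $\alpha>0$, let $X$ denote the left-hand side of (2.2). Since $E(\cdot,\omega)$ is a seminorm, Theorem 1.9 gives $X\lesssim m^{-\beta}\sigma(\mathcal T)+I_{\alpha,h}^{1/2}$. Also $\sigma(\mathcal T)\le\eta_\alpha+X$. For large $m$ it follows that

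$$X\lesssim m^{-\beta}\eta_\alpha+I_{\alpha,h}^{1/2},\qquad\sigma(\mathcal T)\lesssim\eta_\alpha+I_{\alpha,h}^{1/2}.$$

The first inequality gives (2.2) whenever $I_{\alpha,h}\le\tau\eta_\alpha^2$.

The optimality condition of (1.2) gives, for $v\in U_{ad}$,

$$(p_{\alpha,h},u_{\alpha,h}-v)\le\alpha(u_{\alpha,h},v-u_{\alpha,h})\le\alpha U^2/4 .$$

If $\alpha$ is rejected in (2.1), we therefore have $\tau\sigma(\mathcal T)^2\lesssim I_{\alpha,h}\le\alpha U^2/4$. Finally, $\sigma(\mathcal T)>0$, because $u_a<u_b$ makes the boundary term positive. ∎

**ALGORITHM 2.2.** Fix $\theta\in(0,1)$. For $\ell=0,1,\dots$:

1. Determine $\alpha(\mathcal T_\ell)$ by (2.1). Denote the resulting solution, error, and estimator by $(u_\ell,y_\ell,p_\ell)$, $\operatorname{err}_\ell$, and $\eta_\ell$.
2. Choose $\mathcal M_\ell\subset\mathcal T_\ell$ of minimal cardinality with $\eta_\ell(\mathcal M_\ell)\ge\theta\eta_\ell$.
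3. Let $\mathcal T_{\ell+1}$ be the coarsest conforming refinement in which the elements of $\mathcal M_\ell$ are bisected.

We fix $\delta:=\min\{\theta/2,\sqrt{1-\theta^2}/4\}$ and take $m$ and $\tau$ as in Lemma 2.1. We write $\sigma_\ell(\cdot)=\sigma_{\mathcal T_\ell}(\cdot)$ and $\sigma_\ell=\sigma(\mathcal T_\ell)$. In the rest of this section, constants may also depend on $\theta$.

**LEMMA 2.3.** *There is $q\in(0,1)$ such that $\sigma_{\ell+j}\lesssim q^j\sigma_\ell$ for all $\ell,j\ge0$.*

*Proof.* By (2.2), $\sigma_j(\mathcal M_j)\ge(\theta-\delta)\eta_j\gtrsim\sigma_j$. Hence

$$\sum_{j\ge\ell}\sigma_j^2\lesssim\sum_{j\ge\ell}\sum_{K\in\mathcal M_j}\sigma_j(K)^2 .$$

A marked simplex is bisected, so no $K$ occurs twice on the right. Each $K$ is contained in some $T\in\mathcal T_\ell$. Those at least $i_0$ generations below $T$ contribute $\lesssim\sigma_\ell^2$ in total, by Corollary 1.6(ii). For the others we have $h_K\approx h_T$, and the patch of $K$ in $\mathcal T_j$ lies in $\omega_T$. Thus $\sigma_j(K)\lesssim\sigma_\ell(T)$, and there are boundedly many such $K$ for each $T$.

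It follows that $Z_\ell:=\sum_{j\ge\ell}\sigma_j^2\le c\,\sigma_\ell^2$. As in [4], this gives $Z_{\ell+1}\le(1-1/c)Z_\ell$, which proves the claim. ∎

We can now prove the main result.

**THEOREM 2.4.** *Let Assumption 1.1 hold, and let $k\ge2$ and $\theta\in(0,1)$. There are $m_*\in\mathbb N$, $\tau_*>0$, $C\ge1$, and $q\in(0,1)$, depending only on $\Omega$, $\mathcal T_0$, $k$, and $\theta$, such that Algorithm 2.2 with $m\ge m_*$ and $0<\tau\le\tau_*$ has the following properties for all $\ell,j\ge0$.*

(i) *$\operatorname{err}_\ell\le\eta_\ell$ and $\tfrac12\eta_\ell\le\sigma(\mathcal T_\ell)\le\tfrac32\eta_\ell$.*

(ii) *$\eta_{\ell+j}\le Cq^j\eta_\ell$.*

(iii) *For every $\mathcal T\in\mathbb T$ with $\#\mathcal T\le\#\mathcal T_\ell/C$,*
$$\operatorname{err}_\ell\le\eta_\ell\le C\sigma(\mathcal T).$$

*Proof.* Parts (i) and (ii) follow from Lemmas 2.1 and 2.3.

To prove (iii), fix $J$ such that $\sigma_{j+J}\le\delta\sigma_j$ for all $j$. Let $\mathcal D_j$ consist of those $K\in\mathcal T_j$ that have both of the following properties:

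* some element of the patch of $K$ is bisected between $\mathcal T_j$ and $\mathcal T_{j+J}$;
* $\sigma_j(K)^2\ge\delta^2\sigma_j^2/\#\mathcal T_j$.

An element without the first property belongs to $\mathcal T_{j+J}$ and has the same patch there. Hence

$$\sigma_j(\mathcal T_j\setminus\mathcal D_j)^2\le\sigma_{j+J}^2+\delta^2\sigma_j^2\le2\delta^2\sigma_j^2 .$$

By (2.2), $\eta_j(\mathcal T_j\setminus\mathcal D_j)\le4\delta\eta_j$, and so $\eta_j(\mathcal D_j)\ge\theta\eta_j$. Minimality gives $\#\mathcal M_j\le\#\mathcal D_j$.

A simplex $K$ belongs to boundedly many of the sets $\mathcal D_j$. Indeed, only boundedly many simplices of $\mathcal F$ meet $K$ and have comparable diameter. Each is bisected at most once, and each such bisection accounts for at most $J$ indices $j$.

For $j<\ell$ and $K\in\mathcal D_j$, Lemma 2.3 gives $\hat\sigma(K)^2\ge t^2:=\sigma_\ell^2/(c\,\#\mathcal T_\ell)$. Therefore, by (1.5),

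$$\#\mathcal T_\ell-\#\mathcal T_0\lesssim\#\{K\in\mathcal F:\hat\sigma(K)\ge t\}.$$

Let $\mathcal T\in\mathbb T$ be arbitrary. All but $\lesssim\#\mathcal T$ simplices of $\mathcal F$ lie at least $i_0$ generations below an element of $\mathcal T$. By Corollary 1.6(ii), the number of these with $\hat\sigma(K)\ge t$ is $\lesssim\sigma(\mathcal T)^2/t^2$. Consequently,

$$\#\mathcal T_\ell\le c_1\Big(\#\mathcal T+\#\mathcal T_\ell\,\frac{\sigma(\mathcal T)^2}{\sigma_\ell^2}\Big).$$

If $\#\mathcal T\le\#\mathcal T_\ell/(2c_1)$, then $\sigma_\ell^2\le2c_1\sigma(\mathcal T)^2$. Together with (i), this proves (iii). ∎

The optimal control can be recovered from $p_\ell$, also on singular arcs. Define

$$\hat u_\ell:=\begin{cases}u_a&\text{where }p_\ell>\eta_\ell,\\u_b&\text{where }p_\ell<-\eta_\ell,\\\operatorname{proj}_{[u_a,u_b]}u_s&\text{elsewhere.}\end{cases}$$

**COROLLARY 2.5.** *Under the assumptions of Theorem 2.4, $\hat u_\ell=\bar u$ a.e. outside $\{0<|\bar p|\le2\eta_\ell\}$. In particular, $\hat u_\ell\to\bar u$ in $L^1(\Omega)$. If* (1.3) *holds in addition, then with a data-dependent constant $C$,*

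$$\|\bar u-\hat u_\ell\|_{L^1(\Omega)}\le C\eta_\ell^\kappa,\qquad\|\bar u-u_\ell\|_{L^1(\Omega)}\le C(\eta_\ell^\kappa+\eta_\ell).$$

*Proof.* The statements on $\hat u_\ell$ follow from $\|\bar p-p_\ell\|_{L^\infty(\Omega)}\le\eta_\ell\to0$ and Section 1.3. For $u_\ell$ we argue as in [25, Theorem 2.7]. On $G=\{|\bar p|>2\eta_\ell\}$, the function $p_\ell$ has the sign of $\bar p$, and $|p_\ell|>\eta_\ell$. Hence

$$\eta_\ell\|\bar u-u_\ell\|_{L^1(G)}\le I(u_\ell,p_\ell)\le\tau\eta_\ell^2 .$$

The complement of $G$ is controlled by (1.3). ∎

**REMARK 2.6.** The proofs of Theorem 2.4 and Corollary 2.5 use only that $u_\ell\in U_{ad}$ and $I(u_\ell,p_\ell)\le\tau\eta_\ell^2$, with $y_\ell$ and $p_\ell$ the discrete state and adjoint state of $u_\ell$. They therefore also cover $\alpha=0$, and inexact optimization stopped by this inequality.

## 3. Application to convergence rates

We say that a function $\mu$ on $\mathbb T$ *has rate* $s>0$ if $\min_{\#\mathcal T\le N}\mu(\mathcal T)\le CN^{-s}$ for all $N\ge\#\mathcal T_0$. If $\sigma$ has rate $s$, then Theorem 2.4 gives

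$$\operatorname{err}_\ell\le\eta_\ell\le C(\#\mathcal T_\ell)^{-s}. \tag{3.1}$$

In this section, constants may depend on the data and on $s$. We put

$$\nu:=\frac1{s+1/2},\qquad s_*:=\frac5{2(n-1)} .$$

We use the following standard thresholding argument [3].

**LEMMA 3.1.** *If $b_K\ge0$ and $\#\{K\in\mathcal F:b_K>t\}\lesssim t^{-\nu}$ for $t\le1$, then $(\sum_{K\in\mathcal T}b_K^2)^{1/2}$ has rate $s$.*

*Proof.* Starting from $\mathcal T_0$, bisect the elements with $b_K>t$ until none is left. By (1.5), the resulting mesh has $\lesssim t^{-\nu}$ elements. Hence $\sum b_K^2\lesssim t^{2-\nu}=(t^{-\nu})^{-2s}$. ∎

### 3.1. Comparison with elementwise best approximation

The quantity $\sigma$ uses one polynomial per patch. We now show that this does not restrict the rates below $s_*$. Consider the best error of discontinuous piecewise polynomials, together with the usual oscillation of the right-hand side $w:=\bar u+f$:

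$$e(\mathcal T)^2:=\sum_{T\in\mathcal T}\Big(E(\bar y,T)^2+\min_{\pi\in P_k}\|D^2(\bar p-\pi)\|_T^2+h_T^4E(w,T)^2\Big).$$

Let $\operatorname{osc}(\mathcal T)^2:=\sum_Th_T^4O(\omega_T)^2$.

**THEOREM 3.2.** *Let the assumptions of Theorem 2.4 hold, and let $0<s<s_*$. If $e$ and $\operatorname{osc}$ have rate $s$, then* (3.1) *holds.*

*Proof.* For $v\in H^2(\omega_T)$ we have

$$E(v,\omega_T)\lesssim\sum_{T'\subset\bar\omega_T}E(v,T')+h_T^2E(\Delta v,\omega_T).$$

It suffices to prove this on each of finitely many reference patches. If it failed, there would be functions $v_j\perp P_k$ with $\|v_j\|_{\omega_T}=1$ for which the right-hand side tends to zero. A subsequence converges in $L^2$ to a piecewise polynomial $v$ whose distributional Laplacian is a polynomial. Then $v$ is analytic on the connected set $\omega_T$, so $v\in P_k$. This is a contradiction.

Applying the inequality to $\bar y$ and then to $\bar p$ gives

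$$\sigma\lesssim e+\operatorname{osc}+b,\qquad b(\mathcal T)^2:=\sum_Th_T^4E(w,\omega_T)^2 .$$

Each of the three terms grows at most by a fixed factor under refinement. By passing to a common refinement, it remains to show that $b$ has rate $s$.

For $T\in\mathcal F$ put $a_T=h_T^2E(w,T)$, except that $a_T=h_T^2\|w\|_T$ for $T\in\mathcal T_0$. Take a mesh with at most $N$ elements and $e\lesssim N^{-s}$. The sum of $a_T^2$ over all proper descendants of its elements is $\lesssim N^{-2s}$, and there are $\lesssim N$ other simplices. The choice $N\approx t^{-\nu}$ gives

$$\#\{T\in\mathcal F:a_T>t\}\lesssim N+N^{-2s}t^{-2}\lesssim t^{-\nu}. \tag{3.2}$$

Let $\Pi_i$ be the $L^2$-projection onto the piecewise polynomials of degree $k$ on generation $i$. For $K$ of generation $j$, write

$$w=\Pi_0w+\sum_{i<j}(\Pi_{i+1}-\Pi_i)w+(w-\Pi_jw).$$

Consider the restriction of $(\Pi_{i+1}-\Pi_i)w$ to a simplex $T$ of generation $i$, extended by zero. Its maximum norm is $\lesssim h_T^{-n/2}E(w,T)$. It is a polynomial on $B(K)$ unless $B(K)$ meets the boundary of a child of $T$. The term $\Pi_0w$ is treated in the same way, and the last term is bounded by the errors $E(w,T)$ of generation $j$. Hence

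$$b_K:=h_K^2E(w,B(K))\lesssim\sum_T(h_K/h_T)^{2+n/2}a_T. \tag{3.3}$$

The sum runs over those $T$ of generation at most $j$ for which $B(K)$ meets the boundary of a child of $T$.

For fixed $K$, boundedly many $T$ of each generation occur. So the matrix in (3.3) is bounded on $\ell^\infty$. For fixed $T$, the number of $K$ of a given generation that occur is $\lesssim(h_T/h_K)^{n-1}$. So the matrix is bounded on $\ell^{\nu'}$ if $\nu'\le1$ and $\nu'(2+n/2)>n-1$. Since $s<s_*$, we can choose such a $\nu'<\nu$.

The entries $a_T\le t/c$ contribute at most $t/2$ to $b_K$. By (3.2), the other entries satisfy $\sum a_T^{\nu'}\lesssim t^{\nu'-\nu}$. Chebyshev's inequality gives $\#\{K:b_K>t\}\lesssim t^{-\nu}$, and Lemma 3.1 completes the proof. ∎

### 3.2. Smooth data in two dimensions

For smooth data, a rate can be read off from the size of the switching set

$$\Sigma:=\Omega\cap\big(\partial\{\bar p>0\}\cup\partial\{\bar p<0\}\big).$$

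We restrict ourselves to $n=2$, since for $n=3$ edge singularities of $\bar p$ can also limit the rate.

**THEOREM 3.3.** *In addition to the assumptions of Theorem 2.4, let $n=2$, $k\ge6$, and $z,f,u_a,u_b\in C^\infty(\bar\Omega)$. Let $d\in[1,2]$ be an upper bound for the upper box dimension of $\Sigma$. Then* (3.1) *holds for every*

$$0<s<\frac3d-\frac12 .$$

*In particular, every rate $s<1$ is attained without any information on $\Sigma$, and every rate $s<5/2$ is attained if $d=1$.*

*Proof.* We have $\nu>d/3\ge1/3$, and so $k\nu>2$. For $r=2^{-j}$, $j\in\mathbb N$, let $X_r$ be a maximal $r/2$-separated subset of $\bar\Omega$. Call a function $F\ge0$ *summable* if $\sum_r\sum_{x\in X_r}F(x,r)^\nu<\infty$. If $\sigma(x,r)$ is summable, then $\sum_{K\in\mathcal F}\hat\sigma(K)^\nu<\infty$, and Lemma 3.1 gives the claim. We verify summability term by term.

*Data terms.* The polynomial approximation terms in $r^2O(B_r(x))$ are $\lesssim r^{k+2}$, on $\lesssim r^{-2}$ balls. The boundary term is $\lesssim r^3$ and occurs on $\lesssim r^{-1}$ balls. Both are summable.

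The remaining term is $\approx r^3\gamma(g,B_r(x))$, and always $\gamma\lesssim r$. Cover $\Omega$ by squares of side $H=r^{1/4}$. Near each square, $g$ differs by $\lesssim r^4$ from a Taylor polynomial $P$ of degree $15$. Suppose that $\gamma(g,B_r(x))>Cr^4$ with $C$ large. Then $\sup P^+>2\inf P^++2r^4$ on $B_r(x)$. So $P$ is not constant, and it takes one of the values $2^ir^4$, $0\le i\lesssim|\log r|$, on that ball.

Within a square of side $H$, the $r$-neighborhood of an algebraic curve of bounded degree has area $\lesssim Hr$ [28]. The number of such $x\in X_r$ is therefore

$$\lesssim H^{-2}\,(H/r)\,|\log r|=r^{-5/4}|\log r| .$$

Since $4\nu>5/4$ and $7\nu>2$, the term is summable.

*Control.* If $B_r(x)$ does not meet $\Sigma$, then $\bar u$ equals one of the smooth functions $u_a,u_b,u_s$ on it, and $r^2E(w,B_r(x))\lesssim r^{k+4}$. On the other balls this quantity is $\lesssim r^3$, and there are $\lesssim r^{-d'}$ of them for every $d'>d$. Since $3\nu>d$, it is summable.

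*State and adjoint state.* Let $r$ be small, $\lambda\le1/12$, and let $x$ have distance at least $cr$ from the corners, so that $\bar B_r(x)$ meets at most one side. For $v\in H^2(\Omega)\cap H_0^1(\Omega)$ we claim, with a constant independent of $\lambda$,

$$E(v,B_{\lambda r}(x))\lesssim\lambda^{k+2}E(v,B_{r/2}(x))+r^2E(\Delta v,B_{r/2}(x)). \tag{3.4}$$

To see this, let $\rho$ realize $E(\Delta v,B_{r/2}(x))$, and take $\pi$ from Lemma 1.2 at radius $r/6$. On $B_{r/6}(x)$, write $v-\pi=v_1+v_2$, where $v_2$ has zero boundary values and $\Delta v_2=\Delta v-\rho$. The norm of $v_2$ is bounded by the last term in (3.4). The function $v_1$ has the polynomial Laplacian $\rho-\Delta\pi$ and vanishes on the straight part of the boundary. It is therefore smooth on $\bar B_{r/12}(x)$, with scaled derivatives bounded by the quantity $\epsilon$ of Lemma 1.2. Taylor's theorem gives (3.4).

Now let $(v,i)=(\bar y,0)$ or $(\bar p,2)$, and put

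$$A(r):=\sum_{x\in X_r}\big(r^{-i}E(v,B_r(x))\big)^\nu,\qquad G(r):=\sum_{x\in X_r}\big(r^{2-i}E(\Delta v,B_r(x))\big)^\nu .$$

Let $\lambda$ be a power of $1/2$. For $x\in X_{\lambda r}$, the set $B_{r/2}(x)$ lies in some $B_r(x')$ with $x'\in X_r$, and each $x'$ is used $\lesssim\lambda^{-2}$ times. At most $C_\lambda$ points of $X_{\lambda r}$ are too close to a corner for (3.4). For these we use $r^{-i}E(v,B_r(x))\lesssim r^\beta$, which follows from (1.4). We obtain

$$A(\lambda r)\le c\,\lambda^{k\nu-2}A(r)+C_\lambda\big(G(r)+r^{\beta\nu}\big).$$

Fix $\lambda$ with $c\lambda^{k\nu-2}\le1/2$. Then $\sum_rG(r)<\infty$ implies $\sum_rA(r)<\infty$. This applies first to $\bar y$, since $\Delta\bar y=-w$. It then applies to $\bar p$, since $\Delta\bar p=z-\bar y$. ∎

The case $d=1$ allows singular arcs, and switching curves that accumulate geometrically at a smooth curve. Finally, we show that the exponent $5/2$ cannot be exceeded on bisection meshes when a switching arc is curved.

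**PROPOSITION 3.4.** *Let $n=2$, and let $f,u_a,u_b$ be continuous with $u_a<u_b$ everywhere. Suppose that $\bar u$ jumps from $u_a$ to $u_b$ across a $C^1$-arc in $\Omega$ that is not straight. Then, for every fixed degree $k$ and all $\mathcal T\in\mathbb T$,*

$$\Big(\sum_{T\in\mathcal T}E(\bar y,T)^2\Big)^{1/2}\gtrsim(\#\mathcal T)^{-5/2}.$$

*Proof.* The edges of the triangles in $\mathcal F$ have finitely many directions. Choose a closed subarc, away from the end points, whose tangents avoid these directions. We claim that for every $T$ meeting the subarc,

$$\sum_{T'\subset\bar\omega_T}E(\bar y,T')^2\gtrsim h_T^6 .$$

The left-hand side is positive, because the arc crosses the interior of an element of the patch. Only finitely many patches exceed a given size. So if the claim failed, it would fail along a sequence with $h_T\to0$.

Dilate to $h_T=1$ about a point of the subarc in $T$, and pass to a convergent subsequence of patches. Then $\Delta\bar y$ converges to a step function whose jump line passes through the interior of the limit patch and is parallel to no edge. On the other hand, this limit must be a polynomial on each element. This contradiction proves the claim.

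The elements meeting the subarc satisfy $\sum h_T\gtrsim1$. Hölder's inequality gives $\sum h_T^6\gtrsim(\#\mathcal T)^{-5}$, and the bounded overlap of the patches finishes the proof. ∎
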